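# Unzipping a Cut in Parallel: The Price of Few Rounds in Graph Based Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S² algorithm of Dasarathy, Nowak and Zhu learns a binary labeling of a graph by "unzipping" its cut, one label at a time. We ask whether the unzipping can be done in a few batches. Define the overhead of a learner as its number of queries divided by the number of boundary vertices. For planar graphs on $n$ vertices in which both classes are connected, we show that the optimal overhead with $R\ge2$ rounds is $n^{\Theta(1/\log R)}$, up to polylogarithmic factors. Thus $n^{o(1)}$ rounds suffice for a nearly optimal number of labels, but polylogarithmically many do not. The lower bound holds for balanced, tightly clustered cuts, on which S² has constant overhead. For $R\le2^{\sqrt{\log n}}$ we also treat arbitrary labelings and every minor-closed class containing the paths. Three behaviors occur: overhead about $n^{1/R}$, overhead $n^{\Theta(1/\log R)}$, and overhead $n^{1-o(1)}$.

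## 1 Introduction

Consider a known graph whose vertices carry unknown binary labels, each of which can be obtained at unit cost. Dasarathy, Nowak and Zhu (2015) showed that a balanced labeling with a clustered cut can be recovered at a cost roughly proportional to its boundary $\partial C$. Their algorithm, S², locates one cut edge and then walks along the cut, using each edge to find the next. They call this *unzipping*.

Every step of the walk waits for the previous answer. When labels come from experiments that can be run side by side, the waiting may matter more than the number of labels. Is unzipping inherently sequential? The basic case is that of planar graphs, where the cut is a curve. Our contributions are as follows.

- **An algorithm that opens the cut in many places at once.** Our algorithm, LEAP, lets a few randomly chosen points of the known cut probe far ahead along separators. On a planar graph with both classes connected, it uses $R$ rounds and $|\partial C|\,n^{O(1/\log R)}$ queries, up to logarithmic factors (Theorem 1).

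- **A matching lower bound.** The exponent $1/\log R$ is optimal up to a constant factor, even for randomized learners (Theorem 2). Binary search has exponent $1/R$, which one halves by doubling the number of rounds. To improve the exponent for a planar cut by a constant factor, one must raise the number of rounds to a power.

- **A classification of minor-closed classes.** A second algorithm achieves the planar rate on every proper minor-closed class, for any labeling, when $R\le2^{\sqrt{\log n}}$. Classes that omit a planar graph behave like binary search. On general graphs, this many rounds require $n^{1-o(1)}$ queries (Theorem 3).

### 1.1 Related Work

Afshani et al. (2007) and Dasarathy et al. (2015) recover cuts with fully sequential queries. Guillory and Bilmes (2009) and Cesa-Bianchi et al. (2010) choose all queries in advance and bound the number of prediction errors. En Gad et al. (2016) combine an adaptive and a nonadaptive method. We know of no earlier trade-off between rounds and queries for exact recovery in terms of $|\partial C|$.

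The closest results concern local search in rounds, on grids (Brânzei and Li, 2022) and on general graphs (Brânzei, Panageas and Paparas, 2026). The latter work uses separators. A plain separator recursion handles our bounded-treewidth case, but on a planar graph it can spend $\sqrt n$ queries however small the cut is. Kenneth-Mordoch and Krauthgamer (2025) study rounds for a different oracle, which reports cut values in an unknown graph.

Several of our ingredients are borrowed. Shifted layers are due to Baker (1994), and we use the layered decompositions of Dujmović, Morin and Wood (2017). Linking a vertex to the separators above it is familiar from distance oracles (Thorup, 2004). Letting sampled vertices search farther is familiar from parallel reachability (Ullman and Yannakakis, 1991). Our second algorithm uses the contraction decomposition of Demaine, Hajiaghayi and Kawarabayashi (2011).

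Lower bounds from hidden random paths go back to Aldous (1983); see also Aaronson (2006). Such a path gives our bound for general graphs. For the planar bound we construct a recursive random tree, most of whose branches are decoys.

## 2 Preliminaries and Problem Setup

Logarithms are to base 2. Let $G=(V,E)$ be a connected simple graph on $n\ge3$ vertices, and let $f:V\to\{-1,+1\}$ be nonconstant. We use the vocabulary of Dasarathy et al. The *cut-set* $C$ consists of the edges whose ends have different labels, and the *boundary* $\partial C$ is the set of those ends. The graph $G-C$ has $k$ components, the smallest of size $\beta n$. Note that $k\le|\partial C|$. A *witness* is a set of vertices that meets all $k$ components.

We need their clustering parameter only in an extreme case. Suppose that $k=2$ and that the cut edges can be ordered so that consecutive ones lie in a common triangle. Then the cut is 2-clustered. By their Theorem 1, S² recovers it with $O(|\partial C|+\log n)$ queries, for constant $\beta$ and constant confidence.

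A learner receives $G$, a witness $W$, and the labels of $W$. In each *round* it chooses a set of vertices and receives their labels. It is not told $|\partial C|$. By Lemma 1 of Dasarathy et al., one preliminary round of $O(\beta^{-1}\log(1/(\beta\epsilon)))$ random queries supplies a witness with probability $1-\epsilon$. We take the oracle to be noiseless, since the repetitions that remove independent noise (their Proposition 1) need no additional rounds.

**Definition 1.** For a graph class $\mathcal G$, the *optimal overhead* $\Lambda_{\mathcal G}(n,R)$ is the infimum of the numbers $\Lambda$ for which there is a randomized $R$-round learner with the following guarantee. For every connected $G\in\mathcal G$ with at most $n$ vertices, every labeling with $k=2$, and every witness, it returns $f$ with probability at least $2/3$ and makes at most $\Lambda|\partial C|$ queries in expectation. We define $\Lambda^*_{\mathcal G}(n,R)$ in the same way, with $k$ unrestricted.

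The three-vertex path, with its ends as the witness, shows that $\Lambda_{\mathcal G}\ge1/6$ for every class considered here.

We use the following two published results.

**Fact A** (Dujmović et al., 2017, Theorem 12). *Every planar graph has a tree decomposition and an integer-valued layering $\lambda$ such that $|\lambda(u)-\lambda(v)|\le1$ for adjacent $u,v$, and every bag has at most three vertices in each layer.*

**Fact B** (Demaine et al., 2011). *Let $\mathcal G$ be a proper minor-closed class and let $p\ge1$ be an integer. The edges of any graph in $\mathcal G$ can be partitioned into $p$ classes so that contracting any one class leaves treewidth $O(p)$. The constant depends only on $\mathcal G$.*

We also need a standard separator statement, proved in Appendix A.

**Proposition 1.** *Given a tree decomposition of a graph $H$, a nonempty set $U\subseteq V(H)$ and an integer $A\ge2$, there is a union $S$ of at most $A$ bags such that every component of $H-S$ contains fewer than $|U|/A$ vertices of $U$.*

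## 3 The LEAP Algorithm

Let $G$ be embedded in the plane. The algorithm has an integer parameter $h\ge1$, and we put $A=\lceil(2n)^{1/h}\rceil$. It builds three structures before making any queries.

**Triangles.** For a face with boundary walk $v_0,\dots,v_{s-1}$, halve the interval $[0,s-1]$ recursively. For each resulting interval $[a,b]$ with $b-a\ge2$, draw the triangle $v_av_{\lfloor(a+b)/2\rfloor}v_b$. This gives a plane multigraph $G^\triangle$, possibly with loops, that has $2n-4$ triangular faces.

Let $D$ be its dual with loops and repeated edges removed. Then $D$ is planar and has maximum degree at most 3. To *probe* a triangle is to query its corners. A triangle is *mixed* if both labels occur on it, and *known* once it has been probed and found mixed. Let $Z$ be the set of mixed triangles.

**Pieces.** Apply Fact A to $D$. The set $V(D)$ is the piece of height $h$. For a piece $U$ of height $\ell$, let $S(U)$ be the intersection of $U$ with the separator from Proposition 1. The components of $D[U\setminus S(U)]$ are pieces of height $\ell-1$.

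A piece of height $\ell$ has fewer than $A^\ell$ nodes, so there are no pieces of height 0. Each node therefore lies in at most $h$ pieces. Each $S(U)$ has at most $3A$ nodes per layer.

**Ranks and lists.** Draw $\xi$ uniformly from $\{0,\dots,A^h-1\}$. Let $\operatorname{rank}(v)$ be the largest $i\le h$ such that $A^i$ divides $\lambda(v)-\xi$. The *list* of $v$ consists of its neighbors in $D$ together with
$$\bigcup_{\text{pieces }U\ni v}\left\{u\in S(U):\ |\lambda(u)-\lambda(v)|<A^{\operatorname{rank}(v)+1}\right\}.$$
Nodes of high rank have long lists, but they are correspondingly rare.

At any time, let $F$ be the set of sides of known triangles whose two ends have different labels.

> **Algorithm 1: LEAP.** Input: a plane graph $G$, a labeled witness $W$, and $h$.
>
> While $G^\triangle-F$ has a path between oppositely labeled vertices of $W$, run one *phase*:
>
> 1. Find an edge of the path with oppositely labeled ends, by $A$-ary search.
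> 2. Probe a triangle incident with that edge.
> 3. For $2\cdot4^h-1$ rounds, probe the lists of all known triangles whose lists have not yet been probed.
>
> Give each component of $G^\triangle-F$ the label of its witnesses.

### 3.1 Stopping Criterion

The set $F$ contains no edge of $G-C$. Hence every component of $G^\triangle-F$ is a union of components of $G-C$, each of which contains a witness. When the loop ends, the witnesses within each such union agree. The output is therefore $f$, and no budget has to be specified.

## 4 Analysis

### 4.1 The round and query complexity of LEAP

**Theorem 1.** *For every planar $G$, every labeling and every witness, LEAP returns $f$. It uses at most $3(k-1)4^h$ rounds, and its expected number of queries is*
$$O\!\left(h^2\,n^{2/h}\,|\partial C|\log n\right).$$

Two remarks precede the proof.

**1.** There is no assumption on degrees, face sizes or clustering.

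**2.** The random shift affects only the number of queries. Correctness and the bound on rounds hold for every $\xi$.

**Proof of Theorem 1.** We first bound the time that Step 3 needs to traverse a path of mixed triangles. Put $t(i,\ell)=2\binom{i+\ell}{i}-1$, so that
$$t(0,\ell)=t(i,0)=1,\qquad t(i,\ell)=t(i-1,\ell)+1+t(i,\ell-1).$$

**Claim 1.** *Let $0\le i\le h+1$ and $0\le\ell\le h$. Let $u_0,\dots,u_m$ be a path in $D[Z]$ whose interior nodes, if any, have rank less than $i$ and lie in one piece of height $\ell$. Once $u_0$ is known, $u_m$ is known within $t(i,\ell)$ rounds of Step 3.*

*Proof.* We use induction on $i+\ell$. If there are no interior nodes, then $u_m$ is on the list of $u_0$. This covers $i=0$ and $\ell=0$. Otherwise, let $U$ be the piece containing the interior.

If no interior node has rank $i-1$, use the bound for $(i-1,\ell)$. If no interior node lies in $S(U)$, then the interior lies in one piece of height $\ell-1$, and we use the bound for $(i,\ell-1)$.

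In the remaining case, let $u_a$ be the first interior node of rank $i-1$, and let $u_b$ be the last interior node in $S(U)$. By induction, $u_a$ is known within $t(i-1,\ell)$ rounds.

We have $|\lambda(u_a)-\lambda(u_b)|<A^i$. For $i\le h$, this holds because the interior is connected and avoids all layers congruent to $\xi$ modulo $A^i$. For $i=h+1$, it holds because $D$ has fewer than $A^h$ nodes. So $u_b$ is on the list of $u_a$ and is known one round later.

The interior of $u_b,\dots,u_m$ is empty or lies in one piece of height $\ell-1$. Hence $t(i,\ell-1)$ further rounds suffice. ∎

*Rounds.* Every path in $D[Z]$ satisfies the hypothesis with $(i,\ell)=(h+1,h)$, and $t(h+1,h)\le2\cdot4^h-1$. A phase therefore finds the entire component of $D[Z]$ containing the triangle of Step 2. Step 1 takes at most $h$ rounds, so a phase takes at most $h+2\cdot4^h\le3\cdot4^h$ rounds.

Every mixed triangle has exactly two sides with oppositely labeled ends. Such edges therefore form disjoint cycles in the dual multigraph. After a phase, $F$ contains the whole dual cycle through the edge found in Step 1, and this cycle separates the two ends of that edge. Thus each phase increases the number of components of $G^\triangle-F$. This number starts at 1 and never exceeds $k$, so there are at most $k-1$ phases.

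*Queries.* The triangle of an interval $[a,b]$ can be mixed only if the walk $v_a,\dots,v_b$ contains an edge of $C$. Each edge occurs twice on face boundaries, and each occurrence lies in $O(\log n)$ intervals. Planarity gives $|C|\le3|\partial C|$. Hence $|Z|=O(|\partial C|\log n)$.

The list of $v$ has at most $3+6hA^{\operatorname{rank}(v)+2}$ entries. Since $\mathbb P[\operatorname{rank}(v)\ge i]=A^{-i}$, we have $\mathbb E A^{\operatorname{rank}(v)}\le h+1$. Only lists of nodes in $Z$ are probed, each at most once, and $Z$ does not depend on $\xi$. Step 3 therefore costs $O(h^2A^2|Z|)$ queries in expectation over all phases. Steps 1 and 2 cost $O(khA)$ in total. Since $A^2=O(n^{2/h})$, the theorem follows. ∎

### 4.2 The optimal overhead on planar graphs

The number of rounds in Theorem 1 is exponential in $h$. Our main result shows that this is unavoidable.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge3$ and $R\ge2$,*
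$$\frac{c_1\,n^{1/(10\log R+32)}}{\log^2n}\ \le\ \Lambda_{\rm planar}(n,R)\ \le\ c_2\,n^{c_2/\log R}\log^3n .$$

We note some consequences.

**1.** Polylogarithmic overhead is possible if and only if $R=n^{\Omega(1/\log\log n)}$.

**2.** With $R=\log^{\Theta(1)}n$ rounds, the optimal overhead is $n^{\Theta(1/\log\log n)}$.

**3.** The least possible product of rounds and overhead is $2^{\Theta(\sqrt{\log n})}$.

**4.** The hard instances are bounded-degree triangulations with $k=2$, $\beta\ge1/4$ and a 2-clustered cut. S² solves them with $O(|\partial C|)$ queries. Balancedness and clustering therefore do not make a cut easy to find in parallel.

For the upper bound, query every vertex if $R<12$. Otherwise apply Theorem 1 with $h=\min\{\lfloor\log_4(R/3)\rfloor,\lceil\log n\rceil\}$.

For the lower bound, the positive class is essentially a random tree. It enters $M$ copies of a smaller hard instance, and on average it leaves only one of them. A branch that leaves passes through a wide funnel, which randomizes its position. The tree pays for about one funnel, whereas a learner that wants to skip the smaller instances must search many of the $M$ funnels. Placing two such stages in series doubles the number of rounds and multiplies the size of the graph by $M^{O(1)}$. Appendix B gives the proof.

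## 5 Unzipping in Minor-Closed Classes

Outside the plane there is no dual curve to follow, but the same rate persists.

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class containing all paths. Let $n$ be sufficiently large and let $2\le R\le2^{\sqrt{\log n}}$. The following bounds hold for both $\Lambda=\Lambda_{\mathcal G}(n,R)$ and $\Lambda=\Lambda^*_{\mathcal G}(n,R)$, with constants depending only on $\mathcal G$.*

*(a) If $\mathcal G$ omits some planar graph, then $\Lambda=\Omega(n^{1/R})$ and $\Lambda=O(Rn^{1/R})$.*

*(b) If $\mathcal G$ is proper and contains all planar graphs, then $\Lambda=n^{\Theta(1/\log R)}$.*

*(c) If $\mathcal G$ is the class of all graphs, then $\Lambda=\Omega\big(n/(R\log n)^2\big)$ and $\Lambda\le n$.*

Parts (a) and (c) follow from standard arguments. For (b), the learner guesses the size of the cut and contracts a random set of edges that probably avoids it. This creates small separators, on which the learner recurses. The witness makes it cheap to check the resulting labeling, so a wrong guess cannot produce a wrong answer. The proof is in Appendix C.

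For larger $R$, we obtain the full trade-off only for planar graphs with a bounded number of components $k$. We do not know whether it extends to all labelings and all proper minor-closed classes containing the planar graphs.

## Appendix A: Proof of Proposition 1

Root the decomposition. As long as at least $|U|/A$ vertices of $U$ remain, choose a lowest node whose subtree contains at least that many remaining vertices of $U$. Add its bag to $S$ and discard all vertices that occur in its subtree. This happens at most $A$ times.

A bag separates the vertices in each child subtree from the rest of the graph. So each component of $H-S$ either is never discarded, or is discarded in a single step from within a single child subtree. In both cases it contains fewer than $|U|/A$ vertices of $U$. ∎

## Appendix B: The Tightness of LEAP

### B.1 Gadgets

A *gadget* is a graph drawn without crossings in a rectangle, with *inputs* on the bottom side and *outputs* on the top side. For each input $a$, it comes with a random subtree $K$ containing $a$. We write $X$ for the set of outputs in $K$.

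An algorithm for a gadget knows $a$ and queries vertices in rounds. A query at $u$ reveals whether $u\in K$ and which edges at $u$ belong to $K$. Let $N$ be the number of queries, and let $\tau_x\in\{1,2,\dots,\infty\}$ be the first round in which $x$ is queried.

**Definition 2.** A gadget is *$(T,\varepsilon)$-hard* if, for every input and every randomized algorithm,
$$\mathbb E\sum_{x\in X}(T+1-\tau_x)_+\ \le\ \varepsilon\,\mathbb EN .$$

We call the sum the *gain*. It measures how early the algorithm reaches the outputs of the tree.

A gadget with $v$ inputs is *regular* if it satisfies two conditions.

- **(R1)** The law of $|X|$ is the same for all inputs, with $\mathbb E|X|=1$ and $\mathbb E|X|^2\le3$.
- **(R2)** For a uniformly random input, $\mathbb P[u\in K]\le3/v$ for every vertex $u$.

Throughout, $M$ is a power of 4 exceeding a sufficiently large absolute constant, and $L=\sqrt M$.

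### B.2 Composing two gadgets

Let $\mathcal H$ and $\mathcal H'$ be regular gadgets with $v$ and $w=2Mv$ inputs, respectively. Assume that $\mathcal H$ has at most $2M^3w$ outputs. We construct a gadget $\mathcal H*\mathcal H'$. To *attach* one row of vertices to another means to join them by disjoint edges in left-to-right order.

**Funnels.** A *mixer* is a grid with $w$ rows and $2w$ columns. Its inputs are the bottom row, and its outputs are the first $w$ vertices of the top row. From a given input, its random path goes up to a uniformly random row. It then moves along that row to an independent uniform column among the first $w$, and goes up to the top.

A *funnel* is a complete binary tree of mixers with $M^3$ leaves. The outputs of two siblings are attached to the inputs of their parent. A funnel has $2M^3w$ inputs and $w$ outputs.

From any fixed input, the concatenation of independent mixer paths has $O(w\log M)$ vertices and ends at a uniform output. Moreover,
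$$\mathbb P[u\text{ is on the path}]\le3/w\quad\text{for every $u$ outside the input column of the first mixer.}\tag{1}$$
Indeed, $u$ must lie in the chosen row, the exit column or the entry column of its mixer. In every mixer after the first, the entry column is uniform over $w$ columns.

**Tracks.** A *track* consists of a copy of $\mathcal H$, a funnel and a copy of $\mathcal H'$, attached in this order. Some inputs of the funnel may be unused.

From an input of $\mathcal H$, draw the tree $K_0$ in $\mathcal H$, and let $Y$ be its set of outputs. Put
$$p=\frac1{M\,\mathbb E\big[|Y|\mathbf 1\{|Y|\le L\}\big]}.$$
By (R1), the expectation in the denominator is at least $1-3/L$. Hence
$$p\le(1+6/L)/M,\qquad pL\le2/L.\tag{2}$$

If $|Y|\le L$, select at most one element of $Y$, each with probability $p$. If $|Y|>L$, select nothing.

If nothing is selected, the track is *closed* and its tree is $K_0$. If $y$ is selected, the track is *open*. Its tree then continues from $y$ along a random funnel path, and on into $\mathcal H'$ by a fresh random tree. For every input, the track is open with probability exactly $1/M$.

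**Blocks.** A *block* has a grid with $v$ rows and $Mv$ columns. Its inputs are the first $v$ vertices of the bottom row. The columns form $M$ consecutive groups of $v$, and the top of each group is attached to a separate track.

From an input, the tree goes up to a uniformly random row and includes that entire row. In each group it then goes up one uniformly random column and enters the track. We call this part of the tree the *comb*. It has $O(w)$ vertices. Given the comb, the trees in the $M$ tracks are independent.

The gadget $\mathcal H*\mathcal H'$ consists of $2M$ blocks side by side. It has $w$ inputs, and its outputs are those of its $2M^2$ copies of $\mathcal H'$.

It satisfies (R2). To see this, take a uniform input and condition on its lying in the block of $u$. This event has probability $1/(2M)$, so it suffices to bound the conditional probability of $u\in K$ by $3/v$.

- If $u$ is in the grid of the block, it must lie in the input column, the chosen row or a chosen column. Each has probability at most $1/v$.
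- If $u$ is in a copy of $\mathcal H$ or $\mathcal H'$, use (R2), since a copy that is entered has a uniform input.
- If $u$ is in a funnel, the probability is at most $3p/v+3/(Mw)\le3/v$. The first term covers the column attached to the selected output, and the second comes from (1).

The next lemma shows that hardness adds under composition, with very little loss.

**Lemma 1.** *Let $\mathcal H$ be $(T,\varepsilon)$-hard and let $\mathcal H'$ be $(T',\varepsilon')$-hard. Suppose that $\mathcal H'$, with a uniform input, satisfies*
$$\mathbb E\big[|X|\mathbf 1\{u\in K\}\big]\le6/w\quad\text{for every vertex }u.\tag{3}$$
*Then $\mathcal H*\mathcal H'$ is $(T+T',\varepsilon'')$-hard, where*
$$\varepsilon''=\Big(1+\frac{12}L\Big)\max\Big\{\frac\varepsilon M,\varepsilon'\Big\}+\frac{15(T+T')}{Lw}.$$

*Proof.* Condition on the comb. The tracks are then independent, so an algorithm for the whole gadget gives an algorithm for any one track, by simulating the others. Gains and queries add over tracks. It is therefore enough to prove the bound for one track with a fixed input.

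Let $\omega$ denote the coins of the algorithm. The *closed run* is its execution when the tree is just $K_0$. This run is determined by $(K_0,\omega)$. Let $N_0$ be its number of queries. Given $(K_0,\omega)$, the track opens with probability at most $2/L$, by (2). Hence
$$\mathbb E[N\mathbf 1_{\rm closed}]\ge(1-2/L)\,\mathbb EN_0,\qquad \mathbb E[N_0\mathbf 1_{\rm open}]\le(2/L)\,\mathbb EN_0.\tag{4}$$

The *shaft* of an output $y$ of $\mathcal H$ consists of $y$ and the mixer column attached to it. Let $\sigma_y$ be the first round in which the closed run queries this shaft. An algorithm for $\mathcal H$ can simulate the closed run, querying $y$ whenever the shaft of $y$ is queried. Therefore
$$\mathbb E\sum_{y\in Y}(T+1-\sigma_y)_+\le\varepsilon\,\mathbb EN_0.\tag{5}$$

A closed track has zero gain. Suppose the track opens at $y$, and write $\sigma=\sigma_y$. Call the outcome *lucky* if the closed run ever queries a vertex of $K\setminus K_0$ outside the shaft of $y$.

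*Lucky outcomes.* Condition on $(K_0,\omega,y)$. Every vertex $u$ outside the shaft satisfies
$$\mathbb E\big[|X|\mathbf 1\{u\in K\setminus K_0\}\big]\le6/w.$$
In the funnel this follows from (1) and (R1), and in $\mathcal H'$ it is (3). The gain is at most $(T+T')|X|$. Summing over the queries of the closed run and using (4), lucky outcomes contribute at most
$$\frac{12(T+T')}{Lw}\,\mathbb EN_0\tag{6}$$
to the expected gain.

*Other outcomes.* If the outcome is not lucky, the actual run and the closed run make the same queries through round $\sigma$, and none of these queries lies in $X$. If $\sigma=\infty$, the gain is zero.

For $\sigma<\infty$, condition on $K_0$, $\omega$, $y$ and the funnel path, but not on luck. The tree in $\mathcal H'$ then has its prescribed law, from a known input. Define an algorithm $\mathcal B$ for $\mathcal H'$ as follows.

1. In its first round, $\mathcal B$ makes all the queries to $\mathcal H'$ that the closed run makes through round $\sigma$.
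2. It can now tell whether the closed run, through round $\sigma$, queried a vertex of $K\setminus K_0$ outside the shaft. If so, it stops.
3. Otherwise it knows the entire actual run through round $\sigma$. It continues to simulate that run, making the queries to $\mathcal H'$ of round $\sigma+s$ in its own round $1+s$.

On every outcome, $\mathcal B$ makes at most $N_0+N$ queries. Write $\tau'_x$ for its query times. On outcomes that are not lucky, $\tau_x=\sigma+\tau'_x-1$ for all $x\in X$, and so
$$(T+T'+1-\tau_x)_+\le(T+1-\sigma)_++(T'+1-\tau'_x)_+.$$

Sum over $x\in X$. Both terms on the right are nonnegative, so we may take their expectations over all open outcomes with $\sigma<\infty$.

Each $y\in Y$ is selected with probability at most $p$, and $\mathbb E[|X|\mid K_0,\omega,y]=1$. By (5), the first term contributes at most $p\varepsilon\,\mathbb EN_0$. By the hardness of $\mathcal H'$, the second contributes at most $\varepsilon'\,\mathbb E[(N_0+N)\mathbf 1_{\rm open}]$.

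Adding (6) and using (4), the expected gain is at most
$$\frac{p\varepsilon+2\varepsilon'/L+12(T+T')/(Lw)}{1-2/L}\,\mathbb E[N\mathbf 1_{\rm closed}]+\varepsilon'\,\mathbb E[N\mathbf 1_{\rm open}].$$
By (2), both coefficients are at most $\varepsilon''$ when $L\ge12$. ∎

### B.3 The recursion

Let $\mathcal H_0$ be a complete binary tree with $M$ leaves. Its root is the input, its leaves are the outputs, and $K$ is the path to a uniform leaf. It is regular and $(1,1/M)$-hard.

Let $\mathcal I_w$ consist of $w$ disjoint vertical edges, with $K$ the edge at the given input. It is regular and $(0,0)$-hard, and it satisfies (3).

Put $w_j=(2M)^j$ and define
$$\mathcal S_{j+1}=\mathcal H_j*\mathcal I_{w_{j+1}},\qquad \mathcal H_{j+1}=\mathcal H_j*\mathcal S_{j+1}.$$

**Lemma 2.** *These gadgets are well defined and regular, and they have maximum degree at most 4. For $1\le J\le L$:*

*(i) $\mathcal H_J$ has at most $M^{5J+6}$ vertices;*

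*(ii) for every input, $\mathbb E|K|=O(Jw_J\log M)$;*

*(iii) $\mathcal H_J$ is $(2^J,\varepsilon_J)$-hard, with $\varepsilon_J=O\big(J/(LM^J)\big)$.*

*Proof.* Both $\mathcal S_j$ and $\mathcal H_j$ have $w_j$ inputs. For $j\ge1$, the gadget $\mathcal H_j$ has $4M^4w_j=2M^3w_{j+1}$ outputs, as the composition requires. The degree bound is immediate from the construction.

We have already checked (R2). In $\mathcal S_j$, the variable $|X|$ is binomial with parameters $M$ and $1/M$, so it has mean 1 and variance less than 1. In $\mathcal H_j$, it is a sum of independent copies of this variable, and the number of terms has the same binomial law. Its mean is 1 and its variance is less than 2. This proves (R1).

To check (3) for $\mathcal S_j$, condition on the comb. A vertex $u$ lies in at most one track, and that track contributes at most 1 to $|X|$. The other tracks are independent of the event $u\in K$ and contribute at most 1 in expectation. Thus $\mathbb E[|X|\mathbf 1\{u\in K\}]\le2\,\mathbb P[u\in K]\le6/w_j$.

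(i) A composition has $2M^2$ tracks, and a funnel has at most $4M^3w^2$ vertices. So the number $n_j$ of vertices of $\mathcal H_j$ satisfies
$$n_{j+1}=O\big(M^4(n_j+M^3w_{j+1}^2)\big).$$
Since $n_0<2M$ and $w_{j+1}^2\le M^{3j+3}$, induction gives $n_j\le M^{5j+6}$ for large $M$.

(ii) The tree enters $M$ tracks, of which one is open on average. Let $r_j$ be the largest expected tree size in $\mathcal H_j$ over all inputs. Counting both compositions gives
$$r_{j+1}\le2Mr_j+O(w_{j+1}\log M).$$
Divide by $w_{j+1}$ and sum, using $r_0=O(\log M)$.

(iii) Apply Lemma 1 twice and use $2^{j+1}/w_{j+1}=M^{-j-1}$. This shows that $\mathcal H_{j+1}$ is $(2^{j+1},\varepsilon_{j+1})$-hard, with
$$M^{j+1}\varepsilon_{j+1}\le(1+12/L)^2\left(M^j\varepsilon_j+30/L\right).$$
The claim follows from $\varepsilon_0=1/M$ and $(1+12/L)^{2J}\le e^{24}$. ∎

### B.4 Proof of the lower bound in Theorem 2

Put $J=\lceil\log R\rceil+1$. Let $M$ be the largest power of 4 with $c_0M^{5J+6}\le n$, where $c_0$ is a large absolute constant.

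Suppose that no such $M$ exists, or that $M$ is below the constant required above, or that $L<J$. Then $n^{1/(10J+12)}=O(J)$. This quantity is also at most 2 when $J\ge\log n$, so it is $O(\log n)$. The claimed bound then follows from $\Lambda\ge1/6$. We may therefore assume that Lemma 2 applies.

**The graph.** Fix an input $a$ of $\mathcal H_J$ and take the connected component containing it. Subdivide every edge. Add a triangle $aa'a''$ that bounds an empty face.

Inside every other face, with boundary walk $v_1,\dots,v_s$, draw a new cycle $b_1e_1\cdots b_se_s$. Join $b_i$ to $v_i$, and join $e_i$ to $v_i$ and $v_{i+1}$. Triangulate the inside of the new cycle in a zigzag. The result is a simple triangulation with bounded degree and $O(M^{5J+6})$ vertices.

**The labeling.** Give label $+1$ to $a'$, $a''$ and the subdivided tree $K$. Give label $-1$ to everything else.

The positive vertices induce a connected graph whose only cycle is the face $aa'a''$. In a plane triangulation, every minimal vertex cut induces a cycle, and a facial triangle is not a vertex cut. So the negative class is connected too.

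Now insert $\lfloor n/2\rfloor$ positive vertices into the face $aa'a''$, one at a time. Join each to the three most recent vertices, starting with the corners of the face. In the same way, insert negative vertices into one zigzag triangle until there are $n$ vertices in total.

Degrees remain bounded, $k=2$ and $\beta\ge1/4$. Also $|\partial C|=\Theta(|K|)$ and $|K|\ge M^J$. Since both classes are connected, the cut is dual to a single cycle, so it is 2-clustered. This verifies Remark 4 of Section 4.2. As the witness, take $a$ and one fixed vertex of a new cycle. Neither the graph nor the witness depends on $K$.

**The bound.** Consider an $R$-round learner with overhead $\Lambda$. Each of its queries can be answered with at most one gadget query. In round $R+1$, query one output of $\mathcal H_J$ that the learner has labeled positive, if there is one.

By (R1) and the Cauchy–Schwarz inequality, $\mathbb P[X\ne\emptyset]\ge1/3$. The learner succeeds with probability at least $2/3$ on every labeling, so the last query lies in $X$ with probability at least $2/9$. Since $2^J\ge2R$, the expected gain is at least $\frac29(2^J-R)\ge2^J/9$. By Lemma 2(iii),
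$$\Lambda\,\mathbb E|\partial C|+1\ \ge\ \frac{2^J}{9\varepsilon_J}=\Omega\Big(\frac{w_JL}{J}\Big).$$
The term $+1$ is negligible, because $w_JL/J\ge2M$. Lemma 2(ii) now gives
$$\Lambda=\Omega\Big(\frac{L}{J^2\log M}\Big).$$
Finally, $L=\Omega(n^{1/(10J+12)})$, $J\log M\le\log n$, and $10J+12\le10\log R+32$. ∎

## Appendix C: Proof of Theorem 3

All the lower bounds below have $k=2$, and all the upper bounds allow any $k$. Graphs in a proper minor-closed class have bounded average degree (Mader, 1967). Applied to the subgraph $(\partial C,C)$, this gives $|C|=O(|\partial C|)$ in parts (a) and (b).

### C.1 Splitting and checking

An *instance* $(H,W)$ is a connected simple minor $H$ of $G$, together with a set $W$ of vertices whose labels are known. Every vertex of $H$ has a representative in $G$ and carries the label of that representative. The instance is *valid* if $W$ is a witness for this labeling of $H$. For a fixed integer $A\ge2$, it has *height $\ell$* if fewer than $A^\ell$ vertices lie outside $W$.

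To *split* an instance, apply Proposition 1 to $V(H)\setminus W$ and query the separator $S$. If $V(H)=W$, there is nothing to do. Each component $U$ of $H-S-W$ gives a *child* instance. It consists of $U$, the neighbors of $U$, and the edges with an end in $U$. Its known vertices are the neighbors of $U$.

The children are edge-disjoint and have height $\ell-1$. They are valid if the parent is valid. Indeed, a monochromatic component of a child that avoids the neighbors of $U$ would be a monochromatic component of $H$ that avoids $W$.

We also need a way to check an answer. On a valid instance, suppose that a proposed labeling $g$ is correct on $W$ and at the ends of all its own cut edges. Then every cut edge of $g$ is a true cut edge. So $g$ is constant on each true monochromatic component, and it is correct at a witness in that component. Hence $g$ is correct everywhere.

### C.2 Part (b)

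The lower bound follows from Theorem 2, since $n^{1/\log R}\ge2^{\sqrt{\log n}}$ absorbs the logarithmic factor.

For the upper bound, fix $h\ge1$ and put $A=\max\{4h,\lceil n^{1/h}\rceil\}$. The following procedure takes an instance of height $\ell\le h$ and a guess $A^i$ for its cut size, where $0\le i\le2h+1$. The numbers $B_\ell$ are specified below.

> **Sub-routine TRY$(i,\ell)$.** If $\ell=0$, return the known labels. If the known labels all agree, return the corresponding constant labeling. Otherwise:
>
> 1. Partition the edges into $A^i$ classes by Fact B, and contract a uniformly random class. A contracted vertex that contains a vertex of $W$ inherits its representative and is known. Any other contracted vertex inherits the representative of an arbitrary member.
> 2. Split the contracted instance, using a tree decomposition of width $O(A^i)$.
> 3. For $j=0,\dots,i$, run TRY$(j,\ell-1)$ in parallel, with fresh randomness, on all children that have not yet returned a labeling. Give up if this step is about to exceed $B_\ell A^i$ queries, or if some child is unsolved at the end.
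> 4. Combine the labelings and lift them to a labeling $g$ of $H$. Give up if $g$ has more than $A^i$ cut edges. Otherwise query their ends. Return $g$ if it agrees with these labels and with $W$, and give up if it does not.

By Section C.1, any labeling returned on a valid instance is correct. Steps 2 and 4 together use at most $\alpha A^{i+1}$ queries, where $\alpha$ depends only on $\mathcal G$. Set
$$B_0=0,\qquad B_\ell=10B_{\ell-1}+2\alpha h(2h+2)A^2.$$

**Claim 2.** *On a valid instance with $c$ cut edges, TRY$(i,\ell)$ gives up with probability at most $2\ell c/A^i$. Its expected number of queries is at most $2B_\ell\min\{c,A^i\}+\alpha A^{i+1}$, and is zero if $c=0$.*

*Proof.* The cases $\ell=0$ and $c=0$ are immediate. We use induction on $\ell$.

The contracted class contains a cut edge with probability at most $c/A^i$. Suppose that it does not. Then the children are valid and have at most $c$ cut edges in total.

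Consider Step 3 without its query limit, on a child with $c'\ge1$ cut edges. By induction, attempt $j$ is reached with probability at most $\min\{1,2hc'A^{1-j}\}$. The expected cost of this child is therefore at most
$$\sum_{j=0}^{i}\min\{1,2hc'A^{1-j}\}\left(2B_{\ell-1}\min\{c',A^j\}+\alpha A^{j+1}\right).\tag{7}$$
The terms containing $\alpha$ sum to at most $2\alpha h(2h+2)A^2c'$.

For the other terms, let $j_0$ be the least integer with $A^{j_0}\ge c'$. Apart from the factor $2B_{\ell-1}$, the indices $j<j_0$ contribute at most $2c'$. The indices $j_0$ and $j_0+1$ contribute at most $2c'$. The remaining indices contribute at most $4hc'/A\le c'$. Thus (7) is at most $B_\ell c'$.

So Step 3 without its limit has expected cost at most $B_\ell c$. By Markov's inequality, it exceeds the limit with probability at most $c/A^i$. Some child fails its last attempt with probability at most $2(\ell-1)c/A^i$.

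If $c\le A^i$ and none of these three bad events occurs, Step 4 returns the correct labeling. If $c>A^i$, the stated failure bound is trivial. This proves the first assertion.

Step 3 never costs more than $B_\ell A^i$, even when the children are invalid. Classes containing a cut edge therefore add at most $B_\ell c$ to its expected cost. That expected cost is at most $\min\{2B_\ell c,B_\ell A^i\}$, which proves the second assertion. ∎

The learner runs TRY$(i,h)$ on $(G,W)$ for $i=0,\dots,2h+1$, stopping at the first success. Since $|C|\le n^2/2\le A^{2h}/2$, it fails with probability at most $h/A\le1/4$. The calculation for (7) bounds its expected cost by
$$B_{h+1}|C|=O(10^hh^2A^2)\,|\partial C|.$$

Let $\rho(i,\ell)$ be the maximum number of rounds of TRY$(i,\ell)$ on any instance, valid or not. Then $\rho(i,0)=0$ and
$$\rho(i,\ell)\le2+\sum_{j\le i}\rho(j,\ell-1).$$
Induction gives $\rho(i,\ell)\le2^{i+\ell+1}$, so the learner uses at most $2^{3h+3}$ rounds.

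For $R\ge64$, take $h=\lfloor(\log R)/3\rfloor-1$. Since $h\le\sqrt{\log n}$, we have $10^hh^2A^2=n^{O(1/h)}$, as required. For $R<64$, query every vertex. ∎

### C.3 Part (a)

A minor-closed class that omits a planar graph has bounded treewidth (Robertson and Seymour, 1986). Put $A=\lceil n^{1/R}\rceil$ and split recursively, stopping at any instance whose known labels agree. This takes at most $R$ rounds. In each round, the instances being split are edge-disjoint and each contains a cut edge. The total cost is $O(RA|C|)$.

For the lower bound, take a path with a uniformly random cut edge, and let its ends be the witness. Abort a learner with overhead $\Lambda$ before it exceeds $6\Lambda$ queries. By Markov's inequality, it still succeeds with probability at least $1/3$. For fixed coins, each round has at most $6\Lambda+1$ possible outcomes. Hence $(6\Lambda+1)^R\ge(n-1)/3$. Together with $\Lambda\ge1/6$, this gives $\Lambda=\Omega(n^{1/R})$. ∎

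### C.4 Part (c)

The upper bound is trivial. For the lower bound, take layers $0,\dots,(R+1)d$, each a copy of $\{0,1\}^d$. Join $x_1\cdots x_d$ to $x_2\cdots x_d0$ and $x_2\cdots x_d1$ in the next layer. Give every vertex a new private neighbor, and connect the new vertices by a path. Choose $d$ as large as possible subject to having at most $n$ vertices, so that $2^d=\Omega(n/(R\log n))$.

The positive class is a uniformly random forward path from a fixed vertex of layer 0 to the last layer. Both classes are connected, $|\partial C|=O(Rd)$, and the witness can be fixed in advance. Given the path through layer $s$, its vertex in any layer numbered $s+d$ or higher is uniform.

Consider a learner limited to $q$ queries. Run it with the answers in round $r$ computed as though the path ended at layer $rd$. Its queries in round $r$ then depend only on the path through layer $(r-1)d$. Each of them hits the path beyond layer $rd$ with probability at most $2^{-d}$. So this run differs from the true run with probability at most $q2^{-d}$. Its output depends only on the path through layer $Rd$, and is correct with probability at most $2^{-d}$.

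The true success probability is therefore at most $(q+1)2^{-d}$. By Markov's inequality, a learner with overhead $\Lambda$ can be limited to $q=O(\Lambda Rd)$ queries and still succeed with probability at least $1/3$. It follows that
$$\Lambda=\Omega\Big(\frac{2^d}{Rd}\Big)=\Omega\Big(\frac{n}{(R\log n)^2}\Big).\qquad∎$$
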